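# Honest Cohort Inference with Two Units per Cohort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohort-level sensitivity analysis for staggered adoption (Liu, 2025) requires a covariance matrix for every cohort, and small cohorts cannot supply one. The fixed-length confidence interval then fits its weights to noise and undercovers. This paper determines how precise honest inference can be in that case. In a Gaussian model with many cohorts of fixed size, each with its own unknown covariance, I derive the exact asymptotic efficiency bound for one-sided inference under the full-path second-differences restriction. A single procedure attains the bound without knowing how the covariances are distributed, and it has nominal coverage in every finite sample for all covariances. Two units per cohort are necessary and sufficient, although in general they identify neither the covariances nor their distribution. I also give a closed-form bias-aware interval that allows learned weights and has guaranteed finite-sample coverage with unequal cohort sizes.

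## 1. Introduction

Difference-in-differences (DiD) estimates depend on a parallel trends (PT) assumption that the data cannot verify. Rambachan and Roth (2023) replace the assumption with a bound on its violation. Liu (2025) argues that under staggered adoption the bound should apply to each cohort's *block bias*, the cohort's untreated trend measured against a fixed comparison group. This makes the restriction interpretable, but inference now depends on covariances estimated cohort by cohort.

The dependence is most harmful for the fixed-length confidence interval (FLCI). Under the full-path second-differences (SD) restriction, the FLCI uses pre-treatment curvature as a control variate and charges for the bias this may add. With a known covariance it is nearly optimal (Donoho, 1994; Armstrong and Kolesár, 2018). With an estimated covariance it selects weights that look precise by accident. In Liu's simulations, a nominal 95 percent FLCI covers 79.7 percent of the time with three units per cohort and 67.6 percent with two. A bias-reduced covariance estimator does not help.

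This leaves open how much of the FLCI's precision an honest procedure can keep. Existing efficiency bounds do not answer the question, because they require known or consistently estimable covariances (Armstrong and Kolesár, 2021; Chen, Sant'Anna, and Xie, 2025). Here every new cohort brings a new covariance matrix, as in Neyman and Scott (1948).

My main result, Theorem 1, gives the answer. Without an allowance for bias, the bound lies strictly between the precision of the known-covariance FLCI and that of the best weights common to all cohorts, unless those two coincide. Both gaps can be arbitrarily large. An efficient procedure must therefore tune each cohort's weights to that cohort's own data, even when the cohort has only one residual degree of freedom.

Doing so honestly raises two difficulties. First, the residual that chooses the weights must also measure their variance. I show that rotating a cohort's mean into its residual yields an exactly unbiased variance estimator for any smooth adjustment. Second, the worst-case bias depends on features of the covariance distribution that small cohorts do not identify. A duality argument gives the smallest observable upper bound on this bias, and a matching lower bound shows that no honest procedure can avoid paying it.

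The efficient procedure needs many cohorts. Theorem 2 is meant for designs with few. It replaces the FLCI's folded-normal critical value with an explicit expression in Student quantiles. Coverage holds in finite samples, and the length approaches the known-variance length even if every cohort keeps only one degree of freedom for its variance.

Several ideas come from earlier work. The modulus of continuity is Donoho's (1994). Efficient estimation with many incidental parameters is studied by Bickel and Klaassen (1986) and van der Vaart (1996), for point-identified targets. The variance identity is in the spirit of Stein (1981), and Ignatiadis and Wager (2022) also maximize bias over mixing distributions that fit the data. Finite-sample intervals with unequal variances, for fixed weights and no bias, are given by Banerjee (1960), Mickey and Brown (1966), Ibragimov and Müller (2016), and Taraldsen (2026). Karim et al. (2026) apply the jackknife to staggered DiD, and Alvarez, Ferman, and Wüthrich (2025) survey inference with few treated units.

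Section 2 gives an example. Section 3 sets up the model and shows what two units identify. Section 4 states the efficiency bound, Section 5 gives the closed-form interval, and Section 6 concludes. All proofs are in Appendix A.

## 2. A two-unit example and three adjustments

Take $G$ cohorts of two units and suppose PT holds. Each cohort supplies an effect estimate $C_0$ and a pre-treatment second difference $Z_0$, both scaled to have variance one. Their correlation is $\rho$ or $-\rho$ with equal probability. The scaled difference between the two units, $(C_1,Z_1)$, is an independent copy of the estimation error.

An oracle that knows each sign reports $C_0\mp\rho Z_0$, which has variance $1-\rho^2$. Consider three feasible adjustments.

The plug-in FLCI uses the slope $C_1/Z_1$. This fits the only residual exactly, so the interval has length zero and coverage zero.

Pooling the cohorts avoids the overfitting. The pooled slope is zero, however, and the variance stays at one.

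The third adjustment subtracts
$$
\rho\tanh\!\Big(\frac{\rho\,C_1Z_1}{1-\rho^2}\Big)Z_0,
$$
which uses the posterior mean of the sign. The best guess of the sign is wrong with probability $p=\arccos(\rho)/\pi$, so the expected posterior variance of the sign lies between $2p$ and $4p$. The adjusted variance therefore lies between $1-\rho^2+2\rho^2p$ and $1-\rho^2+4\rho^2p$. As $\rho\to1$, it is of order $\sqrt{1-\rho^2}$, far above the oracle's variance and far below the pooled one.

The results below imply that the third variance is the best possible. They also show that it can be reached without knowing how the correlations are distributed.

## 3. The cohort model and the rotation identity

### 3.1 Setup

I use the design of Liu (2025). The panel is balanced over $T$ periods, with $G$ adoption cohorts, a never-treated group, and neither anticipation nor spillovers. Relative period $s=1$ is the first treated period. Cohort $g$ has treatment effects $\tau_{g,s}$ and block biases $\Delta_{g,s}$. The full-path SD restriction requires $|\nabla^2\Delta_{g,s}|\le M$ both before and after treatment.

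Fix $\alpha\in(0,0.15]$. Let $\mathrm{cv}_\alpha(x)$ be the $1-\alpha$ quantile of $|N(x,1)|$. An estimator with standard error $\sigma$ and worst-case bias $B$ has FLCI half-length $\chi_\alpha(\sigma,B)=\sigma\,\mathrm{cv}_\alpha(B/\sigma)$, with $\chi_\alpha(0,B)=B$.

**Assumption 1 (Sampling).** Units are independent. Within a cohort, the vectors of first-differenced outcomes have a common normal distribution. Its covariance is unknown and may differ arbitrarily across cohorts.

Sections 3 and 4 also use the following assumption.

**Assumption 2 (Small cohorts).** Every treated cohort has $n$ units. The analysis uses an event window with $J\ge1$ pure pre-treatment second differences and $\bar s$ treated periods. The numbers $n$, $J$, and $\bar s$ stay fixed as $G\to\infty$. The never-treated mean path is known and serves as the comparison path.

The last condition describes a large never-treated group. Appendix A.5 shows that the results carry over when its mean is estimated.

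The target is $\theta=G^{-1}\sum_g\theta_g$, where $\theta_g=\sum_{s=1}^{\bar s}\ell_s\tau_{g,s}$ and $\ell\neq0$. Put $\xi_r=\sum_{s\ge r}(s-r+1)\ell_s$ and $a=\|\xi\|_1$. After subtracting the comparison path, summarize each unit by
$$
C=\sum_{s=1}^{\bar s}\xi_s\nabla^2Y_s
$$
and by the vector $Z$ of its $J$ pre-treatment second differences. These summaries are the inputs of the FLCI, and I take them as the data. Within cohort $g$ they are independent draws from
$$
N\big((\theta_g,0)+Mu_g,\ \Omega_g\big),\qquad u_g=(u_{gC},u_{gZ})\in\mathcal U=[-a,a]\times[-1,1]^J. \tag{1}
$$

A confidence set is *honest* if it covers $\theta$ with probability at least $1-\alpha$ for all effects $\vec\theta=(\theta_g)$, all $u_g\in\mathcal U$, and all positive semidefinite $\Omega_g$. It is *asymptotically honest* if its minimum coverage is at least $1-\alpha-o(1)$.

Let $N=nG$. I study sequences with $m_G=\sqrt N M\to m\in[0,\infty)$, along which bias and sampling error have the same order.

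### 3.2 Adjusted estimators

An orthogonal (Helmert) transformation turns the $n$ observations of cohort $g$ into independent vectors $X_{gj}=(C_{gj},Z_{gj})$, for $j=0,\dots,n-1$. The vector $X_{g0}$ is $\sqrt n$ times the cohort mean. The others are residual contrasts, distributed $N(0,\Omega_g)$. The treatment effect enters only $C_{g0}$. Collect the remaining coordinates in
$$
W_g=(Z_{g0},X_{g1},\dots,X_{g,n-1}).
$$

Write $E_\Omega$ for expectation when $X_0,\dots,X_{n-1}$ are independent $N(0,\Omega)$. Write $E_\Pi$ when $\Omega$ is first drawn from a distribution $\Pi$. The symbols $\nabla_0$ and $\nabla_1$ denote gradients in $Z_0$ and $Z_1$.

Let $\mathcal H$ be the space of smooth, compactly supported functions of $W$ that are odd in $Z_0$. Each $h\in\mathcal H$ defines an estimator
$$
\hat\theta_h=\frac1{G\sqrt n}\sum_{g=1}^G\{C_{g0}-h(W_g)\}. \tag{2}
$$
Oddness makes $\hat\theta_h$ unbiased under PT, whatever the covariances. To first order, a cohort's worst-case bias per unit of $M$ is
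$$
b_h(\Omega)=a+\|E_\Omega\nabla_0h\|_1. \tag{3}
$$
The FLCI corresponds to linear adjustments $\gamma'Z_0$, which can be approximated from $\mathcal H$. For them, (3) gives Liu's formula $a+\|\gamma\|_1$.

### 3.3 What two units identify

Call $\Pi$ *regular* if, on its support, the eigenvalues of $\Omega$ are bounded away from zero and infinity. Let $[\Pi]$ be the set of distributions on positive semidefinite matrices that give $W$ the same law as $\Pi$ does.

**Proposition 1 (Rotation).** Let $n\ge2$ and let $\Pi$ be regular.

(a) All members of $[\Pi]$ give $(C_0,W)$ the same joint law. They satisfy the same eigenvalue bounds as $\Pi$, and $[\Pi]$ is convex and weakly compact.

(b) If $n>J$, then $[\Pi]=\{\Pi\}$. If $n\le J$ and $\Pi$ has a density bounded away from zero on some open set, then $[\Pi]$ is infinite.

(c) For $h\in\mathcal H$, let $H$ be the integral of $h$ in the coordinate $C_1$, starting from $-\infty$. Define
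$$
\psi_h(W)=C_1^2+h^2-2\,(Z_1'\nabla_0H-Z_0'\nabla_1H). \tag{4}
$$
Then $E_\Omega\psi_h=E_\Omega(C_0-h)^2$ for every $\Omega$.

Part (c) corrects for overfitting. The adjustment may depend on all of a cohort's residuals, and (4) still estimates its variance without bias and without knowledge of $\theta_g$.

The bias is harder, because $b_h$ is nonlinear in the cohort's distribution. The data can at best reveal its largest average over $[\Pi]$. The next result shows that sample averages can approach this value while remaining valid upper bounds.

**Proposition 2 (Observable bias bounds).** Let $n\ge2$. For $h\in\mathcal H$ and a smooth, compactly supported function $k(W)$, put
$$
\kappa(h,k)=\sup_{\Omega\succeq0}\{b_h(\Omega)-E_\Omega k\}.
$$
Then, for regular $\Pi$,
$$
\inf_k\{\kappa(h,k)+E_\Pi k\}=\max_{\Pi'\in[\Pi]}\int b_h\,d\Pi'.
$$

## 4. Efficient cohort inference

### 4.1 The efficiency bound

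Define
$$
\sigma_\Pi(h)^2=E_\Pi(C_0-h)^2,\qquad B_\Pi(h)=m\max_{\Pi'\in[\Pi]}\int b_h\,d\Pi',
$$
and
$$
\omega_\Pi(\delta)=\inf_{h\in\mathcal H}\{B_\Pi(h)+\delta\,\sigma_\Pi(h)\},\qquad
\chi^*_\Pi=\inf_{h\in\mathcal H}\chi_\alpha\big(\sigma_\Pi(h),B_\Pi(h)\big). \tag{5}
$$

Coverage is required for every fixed sequence of covariances. Precision is evaluated under the law $P_{\Pi,\vec\theta}$, in which PT holds, the effects are $\vec\theta$, and the covariances are independent draws from $\Pi$. Following Armstrong and Kolesár (2018), I compare lower confidence bounds $L$ by the quantiles of $\theta-L$.

**Theorem 1 (The efficiency bound).** Suppose Assumptions 1 and 2 hold with $n\ge2$, and fix $\delta>0$.

(a) Every asymptotically honest lower bound $L$ satisfies, for every regular $\Pi$,
$$
\limsup_{G\to\infty}\ \inf_{\vec\theta}\ P_{\Pi,\vec\theta}\big\{\sqrt N(\theta-L)<\omega_\Pi(\delta)\big\}\le\Phi(\delta-z_{1-\alpha}).
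$$

(b) There is a lower bound $\hat L$ that does not depend on $\Pi$ and is honest for every $G$ and $M$. For every regular $\Pi$ and every $\eta>0$, it satisfies
$$
\liminf_{G\to\infty}\ \inf_{\vec\theta}\ P_{\Pi,\vec\theta}\big\{\sqrt N(\theta-\hat L)\le\omega_\Pi(\delta)+\eta\big\}\ge\Phi(\delta-z_{1-\alpha}).
$$

(c) There is also a two-sided interval, honest for every $G$ and $M$, whose half-length is at most $(\chi^*_\Pi+o_P(1))/\sqrt N$ for every regular $\Pi$. Conversely, suppose an asymptotically honest interval has half-length at most $c/\sqrt N$ with $P_{\Pi,\vec\theta}$-probability tending to one, uniformly in $\vec\theta$. Then $c\ge(z_{1-\alpha}/z_{1-\alpha/2})\,\chi^*_\Pi$.

Parts (a) and (b) identify $\omega_\Pi(z_{1-\alpha}+z_{0.8})/\sqrt N$ as the smallest average effect that an honest sensitivity analysis can detect with 80 percent power. Part (a) covers all procedures, including those not based on (2). The infimum over $\vec\theta$ reflects unrestricted effect heterogeneity. It is immaterial for procedures that shift by the average effect, as the FLCI does.

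For two-sided intervals, part (c) leaves a factor of about 1.19 at the 95 percent level. The same factor appears in Donoho's theory with a known covariance.

### 4.2 The procedure

Fix a sequence of pairs $(h_j,k_j)$ that starts at $(0,0)$ and is dense in $\mathcal H\times C_c^\infty$ for the norm $\|h\|_\infty+\|\nabla h\|_\infty+\|k\|_\infty$. Call $j$ *eligible* if $j\le\log G$ and if $h_j$, $k_j$, and $\psi_{h_j}-C_1^2$, together with their partial derivatives up to order two, are bounded by $\log G$. Every fixed $j$ is eventually eligible.

With bars denoting averages over cohorts, put
$$
\hat\theta_j=\hat\theta_{h_j},\qquad
\hat\sigma_j^2=\big(\overline{\psi_{h_j}}\big)_+,\qquad
\hat B_j=m_G\big(\kappa(h_j,k_j)+\overline{k_j}\big)_+ .
$$
Choose the eligible index $\hat\jmath$ that minimizes $\hat B_j+\delta\hat\sigma_j$ when the averages use only the first $G_0=\lceil G^{1/4}\rceil$ cohorts. Let $\epsilon=\min(\alpha/4,\,1/\log G)$. Using all cohorts, report
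$$
\hat L=\hat\theta_{\hat\jmath}-\frac{\hat B_{\hat\jmath}+z_{1-\alpha+3\epsilon}\,\hat\sigma_{\hat\jmath}+\epsilon}{\sqrt N}. \tag{6}
$$
For the two-sided interval, choose $\hat\jmath$ by the criterion $\chi_\alpha(\hat\sigma_j,\hat B_j)$ and use the half-length $\{\chi_{\alpha-3\epsilon}(\hat\sigma_{\hat\jmath},\hat B_{\hat\jmath})+\epsilon\}/\sqrt N$.

A fallback applies if $\max_g|C_{g1}|>\log G$, if $m_G>\log G$, or if $G$ is below a constant $G^*(n,J,a,\alpha)$. In these cases, report the interval of Section 5, or its lower end, at level $1-\epsilon$ and with no pre-treatment adjustment.

### 4.3 The oracle, pooled weights, and singleton cohorts

Let $\beta(\Omega)=\Omega_{ZZ}^{-1}\Omega_{ZC}$. The oracle, efficient, and pooled variances are
$$
V^{o}=E_\Pi(C_0-\beta(\Omega)'Z_0)^2,\qquad V^*=E_\Pi\mathrm{Var}(C_0\mid W),\qquad V^{p}=\min_\gamma E_\Pi(C_0-\gamma'Z_0)^2.
$$

**Proposition 3 (The cost of unknown covariances).** Let $n\ge2$ and let $\Pi$ be regular.

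(a) If $m=0$, then $\omega_\Pi(\delta)=\delta\sqrt{V^*}$. Moreover $V^o<V^*<V^p$, unless $\beta(\Omega)$ is almost surely constant.

(b) If $\Pi$ is a point mass, then for every $m$ the infima in (5) equal their known-covariance values over linear adjustments.

Protection against heterogeneous covariances is thus asymptotically free when the covariances are in fact equal. When the optimal slopes differ, the oracle is out of reach and pooling wastes information.

**Proposition 4 (Singleton cohorts).** If $n=1$, every honest lower bound satisfies $\inf_{\vec\theta}P_{\Pi,\vec\theta}(\theta-L\le t)\le2\alpha$ for all $G$, $\Pi$, and $t<\infty$.

Singleton cohorts therefore need a further assumption, such as the variance bound of Lau and Li (2025).

## 5. Bias-aware intervals in finite samples

This section drops Assumption 2. The index $g$ includes the never-treated group, the sizes $n_g\ge2$ are arbitrary, and the target is any linear combination of cohort-period effects.

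In each cohort, reserve $\nu_g\ge1$ of the $n_g-1$ residual contrasts $X_{gj}$, now formed from the full vector of differenced outcomes. Call the remaining contrasts the training data. Let $\hat\theta=\sum_gv_g'\bar Y_g$, where the weights are any function of the training data. Let $B<\infty$ be the worst-case bias of these weights under the maintained restriction. Liu (2025, Section 5.2) gives $B$ for both versions of SD. The cohort means $\bar Y_g$ use all units, since the contrasts are independent of them.

Estimate each cohort's contribution to the variance by
$$
s_g^2=\frac1{n_g\nu_g}\sum_{j\ \mathrm{reserved}}(v_g'X_{gj})^2 .
$$
Let $t_\nu(\zeta)$ be the $\Phi(\zeta)$ quantile of Student's distribution with $\nu$ degrees of freedom, and put
$$
r_\zeta^2=\zeta^2\sum_gs_g^2+\max_g\big\{(t_{\nu_g}(\zeta)^2-\zeta^2)\,s_g^2\big\}. \tag{7}
$$
Only one cohort receives a Student correction in (7), whereas Banerjee's (1960) interval corrects every cohort.

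The function $\mathrm{cv}=\mathrm{cv}_\alpha$ is smooth and convex, and its slope increases from zero to one. The intercept of its tangent, $\zeta(x)=\mathrm{cv}(x)-x\,\mathrm{cv}'(x)$, decreases from $z_{1-\alpha/2}$ to $z_{1-\alpha}$ (Liu, 2025, Appendix A.8). Hence
$$
\chi_\alpha(\sigma,B)=\sup_{x\ge0}\{\mathrm{cv}'(x)B+\zeta(x)\sigma\}. \tag{8}
$$
Replacing the unknown $\zeta\sigma$ with $r_\zeta$ gives the half-length
$$
\hat\chi=\sup_{x\ge0}\{\mathrm{cv}'(x)B+r_{\zeta(x)}\}. \tag{9}
$$

**Theorem 2 (Finite-sample coverage and length).** Suppose Assumption 1 and the maintained restriction hold, and condition on the training data.

(a) The interval $\hat\theta\pm\hat\chi$ covers $\theta$ with probability at least $1-\alpha$.

(b) Let $\sigma_g^2=\mathrm{Var}(v_g'\bar Y_g)$, $\sigma^2=\sum_g\sigma_g^2>0$, and $f=\sigma^4/\sum_g(\sigma_g^4/\nu_g)$. For a constant $K_\alpha$ depending only on $\alpha$,
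$$
E\left|\frac{\hat\chi}{\chi_\alpha(\sigma,B)}-1\right|\le\frac{K_\alpha}{\sqrt f}.
$$

If the cohorts contribute comparable variances, $f$ grows in proportion to $G$, even when every $\nu_g=1$.

The weights can come from the ordinary FLCI program, applied to a covariance $\tilde\Sigma$ estimated on the training data. Suppose $(1-\eta)\Sigma\preceq\tilde\Sigma\preceq(1+\eta)\Sigma$, where $\Sigma$ is the true covariance. By (8), $\chi_\alpha(\sigma,B)$ is then at most $\sqrt{(1+\eta)/(1-\eta)}$ times the oracle half-length. A poor estimate can lengthen the interval, but the coverage guarantee is unaffected.

The step from (7) to (9) is general. It turns any valid family of convex radii for an unbiased estimator into a valid bias-aware interval.

**Proposition 5 (Adding bias to a valid interval).** Let $X$ be a standard normal vector and $S$ a linear form. For $\zeta\in[z_{1-\alpha},z_{1-\alpha/2}]$, let $r_\zeta$ be seminorms that are pointwise continuous in $\zeta$. Suppose they all vanish at a unit vector $e$ with $S(e)>0$, and that
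$$
P\{|S(X)|>r_\zeta(X)\}\le2\Phi(-\zeta)\quad\text{for every }\zeta.
$$
Then, with $\hat\chi$ defined by (9), $P\{|S(X)+b|>\hat\chi\}\le\alpha$ whenever $|b|\le B$.

## 6. Conclusion

Small cohorts impose a cost on bias-aware inference, and (5) measures it exactly for one-sided bounds. Two units per cohort are enough to attain this limit honestly, and one unit is not.

Both theorems assume normal errors with a common covariance inside each cohort. Theorem 1 also assumes equal cohort sizes, a fixed event window, and a large never-treated group. Its procedure establishes attainability, and I have not optimized the constant $G^*$. With few cohorts, the interval (9) is the one to use. The exact two-sided constant and the efficiency bound without normality remain open.

## Appendix A. Proofs and derivations

I use two published results.

- *Minimax theorem* (Fan, 1953). Let $F(x,y)$ be real valued, convex in $x$ on a convex set, and concave and continuous in $y$ on a compact convex set. Then $\inf_x\max_yF=\max_y\inf_xF$.
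- *Ehrhard's inequality* (Ehrhard, 1983). Let $P$ be standard Gaussian measure, $A$ and $A'$ nonempty convex sets, and $0<\lambda<1$. Then
$$
\Phi^{-1}P(\lambda A+(1-\lambda)A')\ge\lambda\Phi^{-1}P(A)+(1-\lambda)\Phi^{-1}P(A').
$$

### A.1 Proofs of Propositions 1 and 2

*Proposition 1(a).* Arrange the arguments of the characteristic function of $(X_0,\dots,X_{n-1})$ as the columns of a $(1+J)\times n$ matrix $\mathsf A$. The characteristic function is
$$
\int\exp\{-\tfrac12\mathrm{tr}(\Omega\mathsf A\mathsf A')\}\,d\Pi(\Omega).
$$
The law of $W$ determines it whenever the top left entry of $\mathsf A$ is zero. Since $n\ge2$, right multiplication by a suitable orthogonal matrix makes that entry zero and leaves $\mathsf A\mathsf A'$ unchanged. The law of $W$ therefore determines the law of $(C_0,W)$. The argument also shows that $\Pi'\in[\Pi]$ exactly when the two Laplace transforms agree on positive semidefinite matrices of rank at most $n$.

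The rank-one matrices determine the law of $t'\Omega t$ for each vector $t$. Applying this to all rational $t$ transfers the eigenvalue bounds to $\Pi'$. Thus $[\Pi]$ is a closed convex set of distributions on a compact set.

*Proposition 1(b).* If $n>J$, the rank condition is vacuous and the Laplace transform determines $\Pi$.

If $n\le J$, take a smooth bump function supported in the given open set. Apply to it the constant-coefficient differential operator that multiplies Laplace transforms by the determinant of their argument. The result is a nonzero bounded function whose transform vanishes on all singular matrices, including zero. Adding any small multiple of it to the density of $\Pi$ gives a member of $[\Pi]$.

*Proposition 1(c).* The rotation
$$
(X_0,X_1)\mapsto(X_0\cos t-X_1\sin t,\ X_0\sin t+X_1\cos t)
$$
preserves the joint law. The function $H$ has bounded derivatives and does not involve $C_0$. Differentiating $E_\Omega H$ at $t=0$ therefore gives
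$$
0=E_\Omega[\,C_0h+Z_0'\nabla_1H-Z_1'\nabla_0H\,].
$$
Together with $E_\Omega C_0^2=E_\Omega C_1^2$, this proves the claim. The support of $H$ is bounded in every coordinate except $C_1$, so $\psi_h-C_1^2$ and its derivatives are bounded. ∎

*Proposition 2.* As $\|\Omega\|\to\infty$, the vector $X_1$ leaves every compact set in probability. Hence $E_\Omega k\to0$ and $b_h(\Omega)\to a$. Both functions extend continuously to the one-point compactification of the positive semidefinite cone.

Let $\Pi'$ range over distributions on this compact space. By the minimax theorem, the left side of the claim equals
$$
\max_{\Pi'}\inf_k\Big\{\int b_h\,d\Pi'+E_\Pi k-\int E_\Omega k\,d\Pi'\Big\}.
$$
The infimum is $-\infty$ unless the last two terms cancel for every $k$. They cancel exactly when $\Pi'$ has no mass at infinity and belongs to $[\Pi]$. ∎

### A.2 Proof of the lower bounds in Theorem 1

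Write $\omega=\omega_\Pi(\delta)$. I construct two mixtures whose targets differ by $\omega/\sqrt N$. They are as hard to distinguish as two unit-variance normal laws whose means differ by $\delta$.

*Step 1: a least favorable distribution.* Let $\Gamma$ range over joint laws of $(\Omega,u)$ with $u\in\mathcal U$ and with first marginal in $[\Pi]$. This set is convex and weakly compact. Taking $u_C=a$ and $u_Z=-\mathrm{sign}(E_\Omega\nabla_0h)$ shows that
$$
B_\Pi(h)=\max_\Gamma\ m\,E_\Gamma[u_C-u_Z'\nabla_0h].
$$
By the minimax theorem, some $\Gamma$ satisfies
$$
\omega=\inf_{h\in\mathcal H}\big\{\delta\|C_0-h\|+m\,E_\Gamma[u_C-u_Z'\nabla_0h]\big\}. \tag{A.1}
$$
Expectations and $L^2$ norms in Step 2 are taken under this $\Gamma$. By Proposition 1(a), the law of $(C_0,W)$ is the same as under $\Pi$.

*Step 2: its score.* Let $\lambda>0$ be a lower bound on the eigenvalues. Write
$$
X_0=X_0^\circ+(\sqrt{\lambda/2}\,\varepsilon,\,0),
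$$
where $\varepsilon$ is an independent standard normal variable. Given $\Omega$, the vector $X_0^\circ$ has a covariance $\Omega^\circ\succeq(\lambda/2)I$. Put
$$
x=mu-(\omega,0),\qquad D=x'(\Omega^\circ)^{-1}X_0^\circ .
$$
Gaussian integration by parts gives $E[D(C_0-h)]=E[x_C-x_Z'\nabla_0h]$. Equation (A.1) becomes
$$
\inf_{h\in\mathcal H}\big\{\delta\|C_0-h\|+E[D(C_0-h)]\big\}=0. \tag{A.2}
$$

Define
$$
h^*=E[C_0\mid W],\qquad R=C_0-h^*,\qquad D_1=E[D\mid W],\qquad \mu=E[DR].
$$
Then $\|R\|^2=V^*\ge\lambda$. Changing the sign of $(X_0^\circ,\varepsilon)$ preserves the law, so $h^*$ and $D_1$ are odd in $Z_0$. The space $\mathcal H$ is dense among the square-integrable functions with this property. Optimizing over the direction of $h^*-h$ and writing $y=\|h^*-h\|$ turns (A.2) into
$$
\mu+\inf_{y\ge0}\big\{\delta\sqrt{V^*+y^2}-\|D_1\|\,y\big\}=0.
$$
Finiteness forces $\|D_1\|\le\delta$. The infimum then equals $\sqrt{V^*(\delta^2-\|D_1\|^2)}$, and so
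$$
\|D_1\|^2+\mu^2/V^*=\delta^2. \tag{A.3}
$$

*Step 3: the two mixtures.* Draw the pairs $(\Omega_g,u_g)$ independently from $\Gamma$. Under $P$, let PT hold and set $\theta=0$. Under $Q$, let the violations be $Mu_g$ and set $\theta=-\omega/\sqrt N$. Under both, take
$$
\theta_g=\theta+G(\eta_g-\bar\eta)/\sqrt n,
$$
where the $\eta_g$ are independent standard normal variables.

By Proposition 1(a), the law of the data under $P$ is a mixture of the laws $P_{\Pi,\vec\theta}$. Let $A=\{L>-\omega/\sqrt N\}$. Honesty gives $Q(A)\le\alpha+o(1)$, and it suffices to prove
$$
\limsup P(A)\le\Phi(\delta-z_{1-\alpha}). \tag{A.4}
$$

Under either mixture, the centered vector $(C_{g0}-\bar C_0)_g$ equals $G(\eta_g-\bar\eta)_g$ plus a vector that is independent of $\eta$ and has expected norm $O(\sqrt G)$. Neither $\bar C_0$ nor $\vec W=(W_g)$ involves $\eta$. Deleting the second vector therefore changes the law of the data by $O(G^{-1/2})$ in total variation.

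After the deletion, the centered vector is independent noise with the same law under $P$ and $Q$. Up to $o(1)$, the event $A$ can thus be replaced under both mixtures by one randomized test
$$
\phi(\vec W,r)\in[0,1],\qquad r=G^{-1/2}\sum_g\{C_{g0}-h^*(W_g)\}.
$$
This test does not involve $\eta$, which I now drop.

*Step 4: the limit.* Given $(\Omega_g,u_g)_g$, the mixture $Q$ shifts the mean of $X_{g0}^\circ$ by $(x_g+o(1))/\sqrt G$, uniformly in $g$. Under $P$, the log likelihood ratio of the latent variables is therefore
$$
d_1+d_2-\tfrac12\|D\|^2+o_P(1),
$$
where
$$
d_1=G^{-1/2}\sum_gD_1(W_g),\qquad d_2=G^{-1/2}\sum_g\{D_g-D_1(W_g)\}.
$$
For $K>0$, let $F_K(d)=\min\{K,\exp(d-\|D\|^2/2)\}$. This function is bounded and Lipschitz, and
$$
\alpha+o(1)\ge E_P[\phi(\vec W,r)\,F_K(d_1+d_2)]. \tag{A.5}
$$

Write $r=r^\circ+\sqrt{\lambda/2}\,\bar\varepsilon$. Here $\bar\varepsilon$ is standard normal and independent of $(\vec W,r^\circ,d_2)$. Averaging $\phi$ over $\bar\varepsilon$ gives a function that is Lipschitz in $r^\circ$, with a constant depending only on $\lambda$.

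Given $\vec W$, the pair $(r^\circ,d_2)$ is a normalized sum of independent centered vectors. By the strong law, their average conditional covariance and average conditional third absolute moments converge almost surely. Lyapunov's theorem gives a fixed normal limit for the conditional law. This convergence is uniform over functions with a given bound and Lipschitz constant.

Consequently, in both (A.5) and $E_P\phi$, the pair $(r,d_2)$ can be replaced with error $o(1)$ by a centered normal pair $(\tilde r,\tilde d_2)$. This pair is independent of $\vec W$ and has the covariance of $(R,D-D_1)$.

Put $d_3=\tilde d_2-\mu\tilde r/V^*$. It is independent of $(\vec W,\tilde r)$, and by (A.3) its variance is $\|D\|^2-\delta^2$. Every subsequence has a further subsequence along which
$$
\big(\phi(\vec W,\tilde r),\ d_1+\mu\tilde r/V^*\big)
$$
converges in law to some pair $(\phi_\infty,\Xi)$. By (A.3), $\Xi\sim N(0,\delta^2)$.

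Take this limit in (A.5), let $K\to\infty$, and integrate out $d_3$. The result is
$$
E[\phi_\infty\exp(\Xi-\delta^2/2)]\le\alpha .
$$
The Neyman–Pearson lemma gives $E\phi_\infty\le\Phi(\delta-z_{1-\alpha})$. This proves (A.4) and part (a).

*Step 5: two-sided intervals.* Take $\delta<z_{1-\alpha}$, so that the right side of (A.4) is below one half. The law of the data under $P$ is invariant to changing the sign of every $X_{g0}$. Hence (A.4) applies to both ends of an honest interval.

With probability bounded away from zero, the interval then extends at least $\omega_\Pi(\delta)/\sqrt N$ on each side of $\theta$. It follows that $c\ge\omega_\Pi(\delta)$. Since $\chi_\alpha(\sigma,B)\le B+z_{1-\alpha/2}\sigma$, we have $\omega_\Pi(\delta)\ge(\delta/z_{1-\alpha/2})\chi_\Pi^*$. Letting $\delta\uparrow z_{1-\alpha}$ proves the converse in (c). ∎

### A.3 Proof of the upper bounds in Theorem 1

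*Coverage.* I show that noncoverage is at most $\alpha-\epsilon$. The fallback fails with probability at most $\epsilon$ by Theorem 2, whose proof does not use Theorem 1. It therefore suffices to show the following for large $G$ and $m_G\le\log G$: the probability that (6) is reported and fails is at most $\alpha-3\epsilon+o(\epsilon)$. All bounds below are uniform over the parameters and over eligible $j$. The constant $G^*$ is chosen so that the $o(\epsilon)$ term is at most $\epsilon$.

Suppose first that some $\Omega_{g,CC}$ exceeds $G^{1/10}$. Then $|C_{g1}|\le\log G$ has probability at most $G^{-1/20}\log G=o(\epsilon)$, so (6) is rarely reported.

Suppose now that every $\Omega_{g,CC}\le G^{1/10}$. Let $(C_{g0}^0,W_g^0)$ denote the data with their means removed. Define
$$
U_j=G^{-1/2}\sum_{g>G_0}\{C_{g0}^0-h_j(W_g^0)\},\qquad \sigma_j^2=\mathrm{Var}(U_j),
$$
$$
b_j=\frac{m_G}G\sum_g\big(u_{gC}-u_{gZ}'E_{\Omega_g}\nabla_0h_j\big),\qquad
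B_j=m_G\Big(\kappa(h_j,k_j)+\frac1G\sum_gE_{\Omega_g}k_j\Big).
$$
The summands of $U_j$ are centered because $h_j$ is odd. The definition of $\kappa$ gives $|b_j|\le B_j$.

I claim that
$$
E\big|\sqrt N(\hat\theta_j-\theta)-U_j-b_j\big|+E|\hat B_j-B_j|+E|\hat\sigma_j-\sigma_j|=O(G^{-1/6}). \tag{A.6}
$$
The mean of $Z_{g0}$ is $m_Gu_{gZ}/\sqrt G$. The following orders omit powers of $\log G$.

- For the first term, expand $h_j$ to first order in this mean. The Taylor remainders and the centered gradient terms each contribute $O(G^{-1/2})$. The $G_0$ omitted cohorts contribute $O((G_0G^{1/10}/G)^{1/2})$.
- For the second term, the mean shift and the sampling error each contribute $O(G^{-1/2})$.
- For the third term, Proposition 1(c) shows that $\psi_{h_j}(W_g^0)$ is unbiased for the variance of the $g$th summand. Its standard deviation is $O(G^{1/10})$. The mean shift and the omitted cohorts contribute smaller terms, so $E|\hat\sigma_j^2-\sigma_j^2|=O(G^{-2/5})$. Finally, $|\hat\sigma_j-\sigma_j|\le|\hat\sigma_j^2-\sigma_j^2|^{1/2}$.

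This proves (A.6). There are at most $\log G$ eligible indices. By Markov's inequality, outside an event of probability $o(\epsilon)$, failure of (6) implies
$$
U_{\hat\jmath}>z_{1-\alpha+3\epsilon}\,\sigma_{\hat\jmath}+\epsilon/2. \tag{A.7}
$$

The index $\hat\jmath$ is independent of $(U_j)_j$, so it suffices to bound the probability of (A.7) for a fixed $j$. If $\sigma_j\ge G^{-1/20}$, the Berry–Esseen theorem bounds it by $\alpha-3\epsilon+O(G^{-1/6})$. Otherwise, Chebyshev's inequality bounds it by $4G^{-1/10}/\epsilon^2=o(\epsilon)$.

For the two-sided interval, (8) shows that $\chi$ is Lipschitz. The same argument then applies, with (A.7) replaced by $|U_j+b_j|>\chi_{\alpha-3\epsilon}(\sigma_j,B_j)+\epsilon/2$.

*Precision.* Under $P_{\Pi,\vec\theta}$, the law of $\theta-\hat L$ does not depend on $\vec\theta$. The fallback has vanishing probability, because $\max_g|C_{g1}|=O_P(\sqrt{\log G})$.

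The $W_g$ are now independent and identically distributed. By Chebyshev's inequality, $\hat\sigma_j$ and $\hat B_j$ are within $o_P(1)$ of $\sigma_\Pi(h_j)$ and $m_G(\kappa(h_j,k_j)+E_\Pi k_j)$, uniformly over eligible $j$. The same holds for the versions computed from the first $G_0$ cohorts.

Proposition 2 and the density of the sequence give
$$
\inf_j\big\{m(\kappa(h_j,k_j)+E_\Pi k_j)+\delta\sigma_\Pi(h_j)\big\}=\omega_\Pi(\delta).
$$
Hence $\hat B_{\hat\jmath}+\delta\hat\sigma_{\hat\jmath}\le\omega_\Pi(\delta)+o_P(1)$. In particular, $\hat\sigma_{\hat\jmath}$ is bounded in probability. Applying (A.6) with $b_j=0$ yields
$$
\sqrt N(\theta-\hat L)\le\omega_\Pi(\delta)-U_{\hat\jmath}-(\delta-z_{1-\alpha})\,\sigma_\Pi(h_{\hat\jmath})+o_P(1).
$$
The quantities $\sigma_\Pi(h_j)$ are bounded away from zero. Given the first $G_0$ cohorts, the Berry–Esseen theorem shows that $U_{\hat\jmath}/\sigma_\Pi(h_{\hat\jmath})$ is asymptotically standard normal. This proves (b). The same selection argument with the criterion $\chi_\alpha$ gives the length bound in (c). ∎

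### A.4 Proofs of Propositions 3 and 4

*Proposition 3(a).* The function $E[C_0\mid W]$ is odd in $Z_0$, so $\inf_h\sigma_\Pi(h)^2=V^*$. Conditioning on $\Omega$ gives
$$
V^*=V^o+E_\Pi[Z_0'\,\mathrm{Var}(\beta(\Omega)\mid W)\,Z_0].
$$
Normal densities are positive, so the posterior of $\Omega$ has the same null sets as $\Pi$. The posterior and prior covariances of $\beta(\Omega)$ therefore have the same kernel. If $\beta(\Omega)$ is not constant, this kernel is a proper subspace, which $Z_0$ avoids almost surely. Thus $V^*>V^o$.

Clearly $V^*\le V^p$. If equality holds, then $E[C_0\mid W]=\gamma'Z_0$ for some $\gamma$, and
$$
0=E_\Pi[(C_0-\gamma'Z_0)(C_1-\gamma'Z_1)Z_0'Z_1]=\int\|\Omega_{ZC}-\Omega_{ZZ}\gamma\|_2^2\,d\Pi .
$$
This forces $\beta(\Omega)=\gamma$ almost surely.

*Proposition 3(b).* The law of each $t'\Omega t$ is degenerate, so $[\Pi]=\{\Pi\}$. For $h\in\mathcal H$, put $\gamma=E_\Omega\nabla_0h$. Integration by parts shows that $h-\gamma'Z_0$ is uncorrelated with $X_0$. The linear adjustment $\gamma'Z_0$ therefore has the same bias as $h$ and no larger variance. Conversely, smooth symmetric truncations of a linear adjustment approximate both its bias and its variance. ∎

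*Proposition 4.* Draw the effects independently from $N(0,K^2)$. With one unit per cohort, the data have the same law as when all effects are zero and $K^2$ is added to each $\Omega_{g,CC}$. Honesty under this second description gives
$$
\alpha\ge P(L>0)\ge P(\theta>t)\,\inf_{\vec\theta}P_{\Pi,\vec\theta}(\theta-L\le t).
$$
As $K\to\infty$, $P(\theta>t)\to1/2$. ∎

### A.5 An estimated never-treated path

Suppose the never-treated group has $N_\infty\ge N^{1+c}\log T$ units for some $c>0$. Put $\pi=N/N_\infty$.

Up to a constant, a cohort's block bias equals its untreated gap to the never-treated mean, minus a weighted sum of the gaps of later cohorts. The weights sum to at most $\pi$. The largest absolute second difference of the block biases is therefore between $1-\pi$ and $1+\pi$ times that of the gaps.

For the lower bounds, reveal the never-treated mean and apply Appendix A.2 with the bound $M/(1+\pi)$.

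For the upper bounds, subtract the never-treated sample mean and condition on the never-treated sample. Model (1) then holds with the bound $M/(1-\pi)+e$, where $e$ is the largest absolute second difference of the error in that mean. Student intervals with a Bonferroni correction give an estimate $\hat e$ with $P(\hat e\ge e)\ge1-\epsilon$. Appendix A.3 left exactly this much slack, so the procedure remains honest when run with $\hat e$.

If the variances of the never-treated second differences are bounded, then $\sqrt N e$ and $\sqrt N\hat e$ are $O_P(N^{-c/2})$. They change the scaled statistics by $o_P(1)$, uniformly over eligible indices. The precision statements are therefore unchanged.

### A.6 Proof of Proposition 5

Let $X^\perp$ be the component of $X$ orthogonal to $e$, and define
$$
F_\zeta(t)=P\{S(X)-r_\zeta(X)>t\}=E\,\Phi\!\left(\frac{S(X^\perp)-r_\zeta(X^\perp)-t}{S(e)}\right).
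$$
Then $0<F_\zeta<1$ and $F_\zeta'<0$, and both functions are jointly continuous in $(\zeta,t)$. By symmetry, $F_\zeta(0)\le\Phi(-\zeta)$.

The function $S-r_\zeta$ is concave. Applying Ehrhard's inequality to its upper level sets shows that $\Phi^{-1}\circ F_\zeta$ is concave. Write the slope of this function at zero as $-1/\varsigma(\zeta)$. The tangent at zero gives
$$
F_\zeta(t)\le\Phi\big(-\zeta-t/\varsigma(\zeta)\big)\quad\text{for all real }t. \tag{A.8}
$$

The function $\varsigma$ is positive and continuous on the compact interval $[z_{1-\alpha},z_{1-\alpha/2}]$. By the intermediate value theorem, some $x\ge0$ satisfies $x\,\varsigma(\zeta(x))=B$. Fix this $x$, and write $\zeta=\zeta(x)$ and $\varsigma=\varsigma(\zeta)$.

We have $\hat\chi\ge\mathrm{cv}'(x)B+r_\zeta$ and $\zeta+x\,\mathrm{cv}'(x)=\mathrm{cv}(x)$. Symmetry and (A.8) then give
$$
\begin{aligned}
P\{|S+b|>\hat\chi\}&\le F_\zeta(\mathrm{cv}'(x)B-b)+F_\zeta(\mathrm{cv}'(x)B+b)\\
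&\le\Phi(-\mathrm{cv}(x)+b/\varsigma)+\Phi(-\mathrm{cv}(x)-b/\varsigma).
\end{aligned}
$$
The last expression is at most $\alpha$, because $|b|/\varsigma\le x$. ∎

### A.7 Proof of Theorem 2

Let $\varrho(dw)=dw/(\pi w\sqrt{w-1})$ on $(1,\infty)$. Craig's (1991) formula states that $2\Phi(-y)=\int e^{-wy^2/2}\varrho(dw)$ for $y\ge0$. Averaging over a chi-square variable gives, for every real $\nu>0$,
$$
\int\big(1+w\,t_\nu(\zeta)^2/\nu\big)^{-\nu/2}\varrho(dw)=2\Phi(-\zeta). \tag{A.9}
$$

**Lemma A.1.** For $\zeta\ge1$, the function $q(x)=t_{1/x}(\zeta)^2$, with $q(0)=\zeta^2$, is increasing and convex on $[0,\infty)$.

*Proof.* Put $\nu=1/x$. Let $Y_\nu=\nu\log(1+\mathcal T_\nu^2/\nu)$, where $\mathcal T_\nu$ is a Student variable. The density of $Y_\nu$ is proportional to $e^{-y/2}(1-e^{-xy})^{-1/2}$. This family has a monotone likelihood ratio, because $y/(e^y-1)$ is decreasing. Hence $Y_\nu$ increases stochastically with $x$, starting from $\chi_1^2$ at $x=0$.

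It follows that $EY_\nu\ge1$. The quantile $y_\nu=\nu\log(1+q/\nu)$ is nondecreasing in $x$ and is at least $\zeta^2\ge1$.

Let $c=q/\nu$ and $l=\log(1+wc)$. Implicit differentiation of (A.9) gives
$$
\frac{d\log c}{d\log x}=\frac{\int l\,e^{-\nu l/2}\,d\varrho}{\int(1-e^{-l})\,e^{-\nu l/2}\,d\varrho}.
$$
Normalize the integrand of the denominator to a probability law. Under this law, $v=l-\log(1+c)$ has density proportional to $e^{-(\nu+1)v/2}(1-e^{-v})^{-1/2}$. This is the density of $Y_{\nu+1}/(\nu+1)$. Since $c=qx$, we obtain
$$
\frac{xq'}{q}=E\,\gamma(\Lambda),\qquad
\Lambda=\frac{y_\nu}\nu+\frac{Y_{\nu+1}}{\nu+1},\qquad
\gamma(l)=\frac l{1-e^{-l}}-1 .
$$

The function $\gamma(l)=l/2+(l/2)\coth(l/2)-1$ is convex, vanishes at zero, and is at least $l/2$. Thus $\gamma(l)/l$ is increasing, and
$$
\frac{xq'}q\ge\frac12\Big(\frac1\nu+\frac1{\nu+1}\Big)\ge\frac x{1+x}.
$$
So $q$ is increasing and $q/(1+x)$ is nondecreasing. Finally,
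$$
q'=E\left[\Big(q\,y_\nu+\frac q{1+x}\,Y_{\nu+1}\Big)\frac{\gamma(\Lambda)}\Lambda\right].
$$
Couple the variables $Y_{\nu+1}$ by their quantiles. Every factor is then nonnegative and nondecreasing in $x$, so $q'$ is nondecreasing. ∎

*Part (a).* Given the training data, $\hat\theta-\theta=S+b$, where $S\sim N(0,\sigma^2)$ and $|b|\le B$. The variables $s_g^2\sim\sigma_g^2\chi^2_{\nu_g}/\nu_g$ are independent of one another and of $S$. If $\sigma=0$, then $\hat\chi=B$ and the interval always covers.

Otherwise, discard the cohorts with $\sigma_g=0$, and put $p_g=\sigma_g^2/\sigma^2$ and $f_g=\nu_g/p_g$. Bound the maximum in (7) below by its $p$-weighted average. Lemma A.1 then gives
$$
r_\zeta^2\ge\sum_g\big\{(1-p_g)\zeta^2+p_gt_{\nu_g}(\zeta)^2\big\}s_g^2\ge\sum_gt_{f_g}(\zeta)^2s_g^2 .
$$
Since $s_g^2/\sigma^2\sim\chi^2_{\nu_g}/f_g$, Craig's formula, Hölder's inequality, and (A.9) yield
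$$
P(|S|>r_\zeta)\le\int\prod_g\Big[\big(1+w\,t_{f_g}(\zeta)^2/f_g\big)^{-f_g/2}\Big]^{p_g}\varrho(dw)\le2\Phi(-\zeta).
$$
This holds for all $\zeta\ge z_{1-\alpha}$, because $\alpha\le0.15$ implies $z_{1-\alpha}\ge1$.

Each $r_\zeta$ is a maximum of Euclidean seminorms of the reserved contrasts and does not involve the coordinate $S$. Proposition 5 therefore applies and proves (a).

*Part (b).* Lemma A.1 gives $0\le t_\nu(\zeta)^2-\zeta^2\le t_1(\zeta)^2/\nu$ for $\nu\ge1$. Compare (8) with (9), and use $|r_\zeta-\zeta\sigma|\le|r_\zeta^2-\zeta^2\sigma^2|/(\zeta\sigma)$. For a constant $K'_\alpha$,
$$
|\hat\chi-\chi_\alpha(\sigma,B)|\le\frac{K_\alpha'}{\sigma}\Big(\Big|\sum_gs_g^2-\sigma^2\Big|+\max_g\frac{s_g^2}{\nu_g}\Big).
$$
The first term in parentheses has expectation at most $\sigma^2\sqrt{2/f}$. The second has expectation at most $(\sum_gEs_g^4/\nu_g^2)^{1/2}\le\sigma^2\sqrt{3/f}$. Dividing by $\chi_\alpha(\sigma,B)\ge\sigma$ completes the proof. ∎
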